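# Joint Encoder–Decoder Design for Minimum Entropy Coupling with Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Entropy Coupling with Bottleneck (MEC-B) asks for a Markov chain $X\to T\to Y$ that has prescribed laws for $X$ and $Y$, satisfies $H(T)\le R$, and maximizes $I(X;Y)$. Existing guarantees cover the encoder alone or the decoder alone. This paper solves the joint problem to arbitrary accuracy. We give a deterministic algorithm that meets the rate limit and both marginals exactly, comes within $\varepsilon$ of the optimum, and runs in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length.

The algorithm rests on two exact structure theorems. In every maximizer of $I(X;Y)-\lambda H(T)$ with $\lambda>0$, the variable $T$ is a function of $(X,Y)$. Under a hard rate limit, there is an optimal code whose exceptions to this property form a single tree. We also give a closed-form expression for the optimum that is accurate to two bits. Finally, we show that optimizing the encoder and decoder separately can lose essentially all of the achievable information, even when both stages are solved exactly. This answers a question of Ebrahimi, Chen, and Khisti.

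## 1 Introduction

A source $X\sim p$ is mapped by a stochastic encoder to a symbol $T$, from which a stochastic decoder draws an output $Y$. The output must follow a given law $q$, and the rate $H(T)$ is limited. Measuring distortion by the logarithmic loss $H(X|Y)$ leads to the following problem of Ebrahimi, Chen, and Khisti [1].

> **Minimum Entropy Coupling with Bottleneck (MEC-B)**
> $$\mathcal I(p,q,R)=\max\big\{I(X;Y)\;:\;X\leftrightarrow T\leftrightarrow Y,\ \ H(T)\le R,\ \ X\sim p,\ \ Y\sim q\big\}.\tag{1}$$

Dropping the rate limit gives Minimum Entropy Coupling (MEC), which is already NP-hard. Dropping the output law gives Entropy-Bounded Information Maximization (EBIM), which maximizes $I(X;T)$ subject to $H(T)\le R$. The three problems are linked by Lemma 1 of [1], which we write as

$$I(X;Y)=V+H(T|X,Y),\qquad V:=I(X;T)+I(T;Y)-H(T).\tag{2}$$

The method of [1] discards the term $H(T|X,Y)$ and bounds $H(T)$ by $R$. It then chooses the encoder by EBIM and the decoder by MEC. Each stage has its own guarantee, but the distance from the optimum of (1) was left open.

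Our main result, Theorem 4, is an efficient additive approximation scheme for (1) itself, valid for all marginals and all rates. The obstacle is the discarded term. Several symbols may produce the same pair $(x,y)$, so the objective is not a sum over symbols. The packing methods used for MEC depend on such a sum.

Section 3 begins by determining $\mathcal I$ to within two bits. Section 3.1 shows that the symbols of an optimal code interact very little, and Section 3.2 turns this into the approximation scheme. Section 4 applies the results to the comparison of separate and joint design. All proofs are in Appendix A.

## 2 Related Work

**Minimum entropy coupling.** Hardness of MEC was shown in [2, 3]. Efficient algorithms, and guarantees with constant additive error, were developed in [4–7]. The profile, or information spectrum, bound of [7, 8] is the converse used in our Theorem 1. Compton [9] gave an approximation scheme for any fixed number of marginals. Wang [10] obtained running time $2^{\tilde O(\varepsilon^{-2})}L^{O(1)}$ for any number of marginals, where $L$ is the input length.

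Wang's scheme is the closest algorithmic work. It enumerates large atoms, treats the others by a configuration linear program, and rounds basic solutions scale by scale. We use the same outline. The schemes of [9, 10] minimize a separable cost with every marginal given. In (1) the law of $T$ is unknown, its entropy is constrained, and the cost is not separable.

**Lossy compression with an output constraint.** Source coding under logarithmic loss is studied in [11, 12]. Constraints on the output law appear in rate-distortion-perception theory [13] and in entropy-constrained optimal transport [14]. For EBIM, [1] gives a greedy encoder whose loss is at most the binary entropy of the second largest source probability. Nguyen et al. [15] add common randomness to MEC-B and derive formulas for Bernoulli marginals. We know of no earlier additive guarantee for (1) that is independent of the instance.

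**Auxiliary random variables.** Our cardinality bound follows the argument of Kumar, Li, and El Gamal [16] for exact common information. The use of perturbations to restrict optimal auxiliary variables is familiar from the work of Gohari and Anantharam [17].

## 3 Joint Optimization of the Encoder and Decoder

The laws $p$ and $q$ have full support on alphabets of size at most $n$, and $T$ may have any finite alphabet. Logarithms are natural. Let $\phi(v)=-v\ln v$, and let $h$ be the binary entropy function. For a nonnegative array $M$, write $|M|$ for the sum of its entries and $H(M)=\sum_i\phi(M_i)$.

A *code* is a pair of nonnegative matrices $A,B$ whose columns $a_t,b_t$ satisfy

$$\sum_t a_t=p,\qquad \sum_t b_t=q,\qquad |a_t|=|b_t|=:r_t>0 .$$

The encoder is $a_t(x)/p(x)$, the decoder is $b_t(y)/r_t$, and the rate is $H(r)$. We call $r_t$ the *mass* of symbol $t$. The law of $(X,Y)$ is

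$$P=\sum_tP_t,\qquad P_t=a_tb_t^{\top}/r_t .$$

Define $\omega(v)=H(v)-\phi(|v|)$ and $\Omega(A,B,r)=\sum_{x,y}\omega\big((a_t(x)b_t(y)/r_t)_t\big)$. For a code, $\Omega=H(T|X,Y)$, and (2) takes the form

$$H(P)=\sum_tH(P_t)-\Omega=H(A)+H(B)-H(r)-\Omega(A,B,r).\tag{3}$$

Here $I(X;Y)=H(p)+H(q)-H(P)$ and $V=H(p)+H(q)-\sum_tH(P_t)$.

**Lemma 1.** *The maximum in (1) is attained. Among the optimal codes of least rate, there is one with at most $n^2$ symbols in which the supports of $A$ and of $B$, viewed as bipartite graphs, are forests.*

We call such a code *extremal*.

To estimate the optimum, divide $[0,1)$ into half-open intervals of lengths $p(x)$, in nonincreasing order of length. Let $x_v$ be the letter whose interval contains $v$. Define $y_v$ from $q$ in the same way, and put

$$\Lambda(p,q)=\int_0^1\ln\frac1{\max\{p(x_v),q(y_v)\}}\,dv .$$

**Theorem 1.** *For all $p,q$ and $R\ge0$,*

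$$\min\{R,\Lambda(p,q)\}-2\ln2\ \le\ \mathcal I(p,q,R)\ \le\ \min\{R,\Lambda(p,q)\}.$$

*Moreover, an explicit code with rate at most $R$ and at most $2n-1$ symbols has $V\ge\min\{R,\Lambda(p,q)\}-2\ln 2$.*

The proof is in Section A.2.

### 3.1 Structure of Optimal Codes

The *rectangle* of symbol $t$ is $\mathcal R_t=\operatorname{supp}a_t\times\operatorname{supp}b_t$. A cell $(x,y)$ is *shared* if it lies in more than one rectangle. The *overlap graph* joins two symbols when their rectangles meet. A code is *disjoint* if it has no shared cell, or equivalently if $T$ is a function of $(X,Y)$.

Let $\mathcal K(p,q)$ be the set of pairs $(H(T),I(X;Y))$ of disjoint codes. We say that $(\rho',v')$ *dominates* $(\rho,v)$ if $\rho'\le\rho$ and $v'\ge v$.

**Theorem 2.** *For every $\lambda>0$, every code that maximizes $I(X;Y)-\lambda H(T)$ is disjoint. Consequently, the pair $(H(T),I(X;Y))$ of any code is dominated by a point of $\operatorname{conv}\mathcal K(p,q)$.*

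Thus replacing $I(X;Y)$ by $V$ in (1) does not change the concave envelope of the optimum as a function of $R$.

**Example.** Under a hard rate limit, sharing can be necessary. Let $p$ and $q$ be uniform on two letters, and let $0<R<\ln2$. Some symbol has mass above $1/2$, so its rectangle contains all four cells. The only feasible disjoint code is therefore constant. However, adding a light symbol supported on one cell gives $I(X;Y)>0$.

The next theorem describes the sharing that remains.

**Theorem 3.** *In an extremal code, every cell lies in at most two rectangles, and two rectangles have at most one cell in common. The overlap graph consists of isolated vertices and at most one further component, which is a tree. This tree has a root such that:*

1. *the root has at most ten neighbors;*
2. *every symbol at distance at least two from the root has greater mass than its parent.*

Both proofs transfer mass between symbols at a shared cell. An orthogonality argument shows that some such transfer has nonnegative second-order effect on $I(X;Y)$, while the rate is strictly concave along it. One such direction contradicts Lagrangian optimality. Two independent ones contradict optimality under a single rate constraint. The details are in Sections A.3 and A.4.

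### 3.2 Proposed Approximation Scheme

**Theorem 4.** *There is a deterministic algorithm that, given rational $p,q$, $R\ge 0$ and $\varepsilon\in(0,1)$ of total bit length $L$, returns a rational code with marginals exactly $p$ and $q$ such that*

$$H(T)\le R,\qquad I(X;Y)\ge\mathcal I(p,q,R)-\varepsilon .$$

*Its running time is $2^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$, where the exponent of $L$ is an absolute constant.*

**Remark.** For $R\ge\ln n$, problem (1) is MEC with two marginals. Under the exponential time hypothesis, that problem has no additive scheme with running time $2^{O(\varepsilon^{-c})}L^{O(1)}$ for any $c<1$ [10, Theorem 1.2]. Under this hypothesis, exponential dependence on a power of $1/\varepsilon$ is therefore unavoidable. Our proof gives $2^{\tilde O(\varepsilon^{-80})}$, and we have not tried to reduce the power.

Theorems 1–3 imply that sharing needs to be accounted for among only $\mathrm{poly}(1/\varepsilon)$ symbols. The algorithm guesses a rounded description of those symbols. A linear program then chooses all remaining symbols, together with the rest of the encoder and decoder.

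**Parameters.** Let $\delta$ be small, with $1/\delta$ an integer, and put $\sigma=\delta^6$ and $u=\delta^2\sigma^3$. Let $\mathbb G=\{(1-\delta)^j:j\ge0\}$, and let $\langle c\rangle$ be the largest element of $\mathbb G$ not exceeding $c$. Put $s_0=\langle\sigma^2n^{-8}\rangle$ and $\mathbb S=\mathbb G\cap[s_0,\sigma]$.

**Seeds.** A *seed* consists of a positive, possibly empty, vector $r^\circ$ with $|r^\circ|\le1$ and nonnegative matrices $A^\circ,B^\circ$ with one column for each entry of $r^\circ$. All entries are multiples of $u$. The column sums of both matrices are at most $r^\circ$, and their row sums are at most $p$ and $q$, respectively. Put

$$c^\circ=H(A^\circ)+H(B^\circ)-H(r^\circ)-\Omega(A^\circ,B^\circ,r^\circ).$$

A *completion* is a vector $w$ and nonnegative matrices $\Gamma_X,\Gamma_Y$ such that $(A^\circ+\Gamma_X,\,B^\circ+\Gamma_Y)$ is a code with masses $(r^\circ,w)$. Here the seed matrices are padded with zero columns. This code has rate $H(r^\circ)+H(w)$. Since $H$ is subadditive and $\omega$ is nondecreasing, (3) gives

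$$H(P)\le c^\circ+H(\Gamma_X)+H(\Gamma_Y)-H(w).\tag{4}$$

**The linear program.** Fix a seed. For $s\in\mathbb S$, a variable $N_s\ge0$ counts the new symbols of mass $s$. Their rate is $\rho=\sum_sN_s\phi(s)$. The matrix $\Gamma_X$ is modeled by the following nodes, omitting those of capacity zero:

- a row node for each $x$, with capacity $p(x)-\sum_tA^\circ(x,t)$ and multiplicity 1;
- a column node for each seed symbol $t$, with capacity $r^\circ_t-\sum_xA^\circ(x,t)$ and multiplicity 1;
- a column node for each $s\in\mathbb S$, with capacity $s$ and multiplicity $N_s$.

A *pattern* for a node of capacity $c$ is a possibly empty multiset $\pi$ of *pieces* from $\mathbb G\cap[\delta c/2,\sigma]$, with sum $|\pi|\le(1-\delta)c$. Its *remainder* is $c-|\pi|$ and its *label* is $\langle c-|\pi|\rangle$.

There is a weight $z_{v,\pi}\ge0$ for each node and pattern. There are also variables $M_s\ge 0$ for piece sizes and $\gamma(s,s')\ge0$ for pairs of labels. The constraints are as follows.

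- **(C1)** $\sum_ssN_s=1-|r^\circ|$, and $\sum_\pi z_{v,\pi}$ equals the multiplicity of $v$.
- **(C2)** The $z$-weighted number of pieces of size $s$ equals $M_s$, both over the row nodes and over the column nodes.
- **(C3)** $\sum_{s'}\gamma(s,s')$ equals the $z$-weighted remainder mass with label $s$ over the row nodes. Likewise, $\sum_s\gamma(s,s')$ equals that with label $s'$ over the column nodes.

Define

$$C_X=\sum_sM_s\phi(s)+\sum_{s,s'}\gamma(s,s')\ln\Big(\frac1s+\frac1{s'}\Big).$$

A second system with the same variables $N_s$ models $\Gamma_Y$ and defines $C_Y$. The program is

$$\min\ c^\circ+C_X+C_Y-\rho\quad\text{subject to (C1)–(C3) for both systems and}\quad H(r^\circ)+\rho\le R'.\tag{5}$$

> **Algorithm 1: Joint MEC-B Solver**
>
> **Input:** $p,q,R,\varepsilon$.
>
> 1. If $R\le\varepsilon$, return the code with one symbol.
> 2. Take $\kappa=\Theta(\varepsilon/\ln(2/\varepsilon))$ with a sufficiently small constant and $1/\kappa$ an integer. Set $\delta=\kappa^4$ and $R'=R-\kappa^3/2$.
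> 3. Solve (5) for every seed, and keep a feasible solution of least value.
> 4. Round this solution to a completion by Lemma 7, and return the resulting code.

The analysis is in Section A.5.

## 4 Application: Separate Versus Joint Design

The separate design of [1] fixes the encoder without consulting $q$. Its loss is unbounded, whichever solver is used for the decoder.

**Theorem 5.** *Let $k\ge2$ and $\varepsilon>0$, and let $q$ be uniform on $k$ letters. There are a law $p$ and a rate $R\in(\ln k,\ln k+\varepsilon)$ such that:*

1. *$\mathcal I(p,q,R)\ge\ln k-\varepsilon$;*
2. *EBIM has a unique optimal encoder, up to relabeling of symbols;*
3. *with this encoder, every decoder with output law $q$ gives $I(X;Y)\le\varepsilon$.*

The EBIM encoder in this example describes a rare event in great detail, and the output alphabet is too small to carry that description. The proof is in Section A.6.

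The loss comes from solving the two stages in sequence. If $V$ is instead maximized jointly over the encoder and decoder, the loss is at most two bits by Theorem 1. By Theorem 2, it is zero at the rate of any Lagrangian maximizer.

In the rate-limited Markov coding games of [1], which extend those of [20], each round is an instance of (1). There $p$ is the current belief about the message and $q$ is the action law. Theorems 1 and 4 bound the information lost in each round, relative to the best encoder and agent for that round.

## 5 Conclusion

We showed that MEC-B has an efficient additive approximation scheme that satisfies all constraints exactly. The reason is structural: Lagrangian optimal codes have disjoint rectangles, and a hard rate limit adds at most one tree of overlaps. We also gave a two-bit formula for the optimum and showed that separate design can forfeit almost all of it.

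We do not know whether the overlap tree can always be reduced to a single edge. The dependence on $\varepsilon$ in Algorithm 1 is far from practical, and the best power of $1/\varepsilon$ is open. It would also be useful to treat several decoders that read the same symbol.

## Appendix A: Mathematical Proofs

All implied constants are absolute. The function $\omega(v)=|v|H(v/|v|)$ is nonnegative, concave and homogeneous, and hence superadditive. It is nondecreasing, since $\partial\omega/\partial v_i=\ln(|v|/v_i)$. For nonnegative arrays it follows that

$$H(M+M')\le H(M)+H(M')\le H(M+M')+\omega(|M|,|M'|).\tag{6}$$

If $|M|+|M'|\le1$, the last term is at most $h(|M'|)$. In particular, suppose that some entries of an array of mass at most one are each split in two, and that the parts split off total at most $m\le1/2$. Then the entropy increases by an amount in $[0,h(m)]$.

### A.1 Proof of Lemma 1

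Given a code, consider the polytope of weights $r'\ge0$ with $\sum_tr'_tP_t/r_t=P$. The concave function $H(r')$ is minimized at a vertex, which has at most $n^2$ positive entries. Every code can therefore be replaced by one with at most $n^2$ symbols, the same $P$, and no greater rate.

If zero columns are allowed, the codes with $n^2$ columns form a compact set on which $P$ and $H(r)$ are continuous. So an optimal code of least rate exists. The same argument shows that $I(X;Y)-\lambda H(T)$ attains its maximum for every $\lambda>0$.

With $r$ and $B$ fixed, $P$ is linear in $A$, so $I(X;Y)$ is convex in $A$. We may thus take $A$ to be a vertex of the transportation polytope with marginals $p$ and $r$. The support of such a vertex is a forest. Now do the same for $B$. Neither step changes $r$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** We have $I(X;Y)\le H(T)\le R$. Put $U=-\ln p(X)$ and $W=-\ln q(Y)$. Since $P(x,y)\le\min\{p(x),q(y)\}$,

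$$I(X;Y)\le\mathbb E\min\{U,W\}\le\int_0^\infty\min\{\Pr(U>s),\Pr(W>s)\}\,ds=\Lambda .$$

**Lower bound.** Let $v_0=0$. Given $v_j<1$, let $v_{j+1}$ be the larger right endpoint of the two letter intervals that contain $v_j$. These cuts divide $[0,1)$ into at most $2n-1$ parts.

Each part lies inside a single letter interval of $p$ or of $q$. Its length is therefore at most $\max\{p(x_v),q(y_v)\}$ at each of its points $v$, and so the partition has entropy at least $\Lambda$. Also, every letter interval has at most one cut in its interior: if it contains $v_j$, then $v_{j+1}$ is at or beyond its right endpoint.

Slide the leftmost cut continuously to 0, delete it, and repeat. The property just stated is preserved. Indeed, an interval whose interior contained both the moving cut and a later cut would also contain the original position of the moving cut. The entropy varies continuously and ends at zero. Stop when it equals $\min\{R,\Lambda\}$.

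Let $a_t(x)$ and $b_t(y)$ be the lengths of the intersections of part $t$ with the letter intervals. Then $H(T|X)\le\ln 2$ and $H(T|Y)\le\ln2$. Hence

$$I(X;Y)\ge V=H(T)-H(T|X)-H(T|Y)\ge\min\{R,\Lambda\}-2\ln2.\qquad∎$$

### A.3 Proof of Theorem 2

Call a code *efficient* if no code has at least its information and at most its rate, with one inequality strict. Extremal codes are efficient, and so are Lagrangian maximizers with $\lambda>0$.

Fix a code. Put $\hat a_t=a_t/r_t$, $\hat b_t=b_t/r_t$, and $f=\ln P$ on the support of $P$. For $(X',Y')\sim\hat a_t\otimes\hat b_t$, define on $\mathcal R_t$

$$G_t(x,y)=f(x,y)-\mathbb Ef(x,Y')-\mathbb Ef(X',y)+\mathbb Ef(X',Y'),\qquad \ell_t=\ln\frac{P}{P_t}.$$

The function $\ell_t$ is nonnegative, and it is positive exactly on the shared cells of $\mathcal R_t$.

The difference $f-\ell_t=\ln P_t$ is *additive*, that is, a function of $x$ plus a function of $y$. Hence $G_t$ is the orthogonal projection of $\ell_t$, in $L^2(\hat a_t\otimes\hat b_t)$, onto the orthogonal complement of the additive functions. Therefore $\mathbb E[G_t\ell_t]=\mathbb E[G_t^2]\ge0$, which gives:

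$$\text{if }\mathcal R_t\text{ has a shared cell, then it has a shared cell }z(t)\text{ with }G_t(z(t))\ge0.\tag{7}$$

A *transfer* is a family of real matrices $\xi_t$, supported on $\mathcal R_t$, with $\sum_t\xi_t=0$. Let $\alpha_t$ and $\beta_t$ be the vectors of row sums and column sums of $\xi_t$. Let $s_t$ be its total, and put $Q_t=\alpha_t^\top G_t\beta_t$. If $\xi_t$ is supported on one cell $z$, then $Q_t=s_t^2G_t(z)$.

For a small transfer, the columns $a_t+\alpha_t$ and $b_t+\beta_t$ form a code with the same rectangles. We write $\Delta$ for the resulting change in a quantity.

**Lemma 2.** *For a small transfer with $(s_t)\ne0$,*

$$\Delta I(X;Y)\ge-\sum_t\langle G_t,\xi_t\rangle+\sum_t\frac{Q_t}{r_t+s_t},\qquad \Delta H(T)<-\sum_ts_t\ln r_t.\tag{8}$$

*If the code is efficient, then:*

1. *$z\in\mathcal R_t\cap\mathcal R_{t'}$ and $r_t\le r_{t'}$ imply $G_t(z)\le G_{t'}(z)$;*
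2. *there is no two-dimensional space of transfers on which every $Q_t$ is nonnegative and $\xi\mapsto(s_t)$ is injective.*

*Proof.* Let $\tilde P$ be the new law of $(X,Y)$. Then

$$\Delta I=H(P)-H(\tilde P)=\langle f,\tilde P-P\rangle+D(\tilde P\|P)\ge\langle f,\tilde P-P\rangle .$$

Direct expansion gives

$$\tilde P_t-P_t=\big(\alpha_t\hat b_t^\top+\hat a_t\beta_t^\top-s_t\hat a_t\hat b_t^\top\big)+\frac{(\alpha_t-s_t\hat a_t)(\beta_t-s_t\hat b_t)^\top}{r_t+s_t}.$$

The inner product of $f$ with the first term is $\langle f-G_t,\xi_t\rangle$, and $\sum_t\langle f,\xi_t\rangle=0$. In the second term both vectors sum to zero, so $f$ may be replaced by $G_t$. Since $\hat a_t^\top G_t=0$ and $G_t\hat b_t=0$, this term contributes $Q_t/(r_t+s_t)$. The bound on $\Delta H(T)$ follows from the strict concavity of $\phi$ and $\sum_ts_t=0$.

For part 1, transfer a small mass $s>0$ from $t$ to $t'$ at $z$. The rate strictly decreases, and $\Delta I\ge s\,(G_t(z)-G_{t'}(z))-o(s)$. Efficiency forces $G_t(z)\le G_{t'}(z)$.

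For part 2, such a space contains some $\xi\ne0$ with $\sum_ts_t\ln r_t=0$. Choose its sign so that $\sum_t\langle G_t,\xi_t\rangle\le0$. A small positive multiple then has $\Delta I\ge0$ and $\Delta H(T)<0$, a contradiction. ∎

Call $\{t,t'\}$ a *good pair* if the two symbols share a cell $z$ with $G_t(z)\ge0$ and $G_{t'}(z)\ge0$. An efficient code that is not disjoint has a good pair. To see this, let $t$ be a lightest symbol that has a shared cell, and apply (7) and Lemma 2(1) at $z(t)$.

Suppose that a Lagrangian maximizer has a good pair, and transfer a small mass $s\ne0$ between its symbols at $z$. All $Q_t$ are nonnegative. By (8), $\Delta(I-\lambda H(T))$ strictly exceeds a linear function of $s$. It is therefore positive for one sign of $s$, a contradiction. So every maximizer is disjoint.

Disjoint codes have at most $n^2$ symbols and are defined by the closed condition $\Omega=0$, so $\mathcal K$ is compact. Suppose that the pair $(\rho,v)$ of some code is not dominated by any point of $\operatorname{conv}\mathcal K$. Separation gives $\lambda,\mu\ge0$ with

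$$\mu v-\lambda\rho>\max_{(\rho',v')\in\mathcal K}(\mu v'-\lambda\rho').$$

The inequality is strict, so we may perturb $\lambda$ and $\mu$ to be positive. This is impossible, because $I-(\lambda/\mu)H(T)$ has a maximizer and that maximizer is disjoint. ∎

### A.4 Proof of Theorem 3

Assume that the code is not disjoint. Let $F$ be the bipartite incidence graph between the shared cells and the symbols whose rectangles contain a shared cell.

**$F$ is a forest.** Suppose that $t_1,z_1,t_2,\dots,t_k,z_k$ is a cycle, with $k\ge2$ and $z_i=(x_i,y_i)$. In the support graph of $A$, both $x_1$ and $x_k$ are neighbors of $t_1$, and the walk $x_1,t_2,x_2,\dots,t_k,x_k$ avoids $t_1$. That graph is a forest, so $x_1=x_k$. In the same way $y_1=y_k$. Thus $z_1=z_k$, a contradiction. In particular, two symbols share at most one cell.

**One symbol lies in every good pair.** Transfers within two disjoint good pairs would span a space forbidden by Lemma 2(2). Hence the good pairs either have a common symbol or form a triangle. Since $F$ is a forest, the three pairs of a triangle would all use the same cell. The transfers among the three symbols at that cell would again form a forbidden space. So some symbol $t_*$ lies in every good pair.

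**The overlap graph is a tree.** Suppose that $F$ has $N$ symbols, $M$ cells and $c$ components. The map $t\mapsto z(t)$ from (7) is injective on the symbols other than $t_*$, because a collision would give a good pair that avoids $t_*$. Counting the edges of the forest $F$ gives

$$N-1\le M\le\sum_z(\deg z-1)=N-c .$$

Thus $c=1$ and every shared cell has degree two. The non-isolated symbols therefore form a tree whose edges are the shared cells.

Root this tree at $t_*$. The map $z(\cdot)$ assigns to each non-root vertex an incident edge, bijectively. By induction from the root, $z(t)$ is the edge from $t$ to its parent.

**Masses increase.** Suppose that the parent $t'$ of $t$ is not $t_*$. Then $\{t,t'\}$ is not good, so $G_{t'}(z(t))<0\le G_t(z(t))$. Lemma 2(1) gives $r_t>r_{t'}$.

**The root has at most ten neighbors.** View the shared cells of $t_*$ as the edges of a bipartite graph on the letters, and suppose that there are at least eleven. We choose three of them, $z_i=(x_i,y_i)$, as follows.

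If three edges have a common endpoint, choose those. Otherwise the graph has maximum degree at most two. Each edge then meets, or is joined by an edge to, at most four others. Greedy selection yields three disjoint edges such that $(x_i,y_j)$ is not shared for $i\ne j$.

Transfer an amount $e_i$ at $z_i$ from the corresponding child to $t_*$, where $e_1+e_2+e_3=0$. These transfers form a two-dimensional space on which $\xi\mapsto(s_t)$ is injective. Each child $t$ has $Q_t\ge0$, since its cell is $z(t)$.

For the root, $s_{t_*}=0$, and $G_{t_*}-\ell_{t_*}$ is additive. Hence $Q_{t_*}=\alpha_{t_*}^\top\ell_{t_*}\beta_{t_*}$. In the first case this is zero, because $\alpha_{t_*}$ or $\beta_{t_*}$ vanishes. In the second case it equals $\sum_ie_i^2\,\ell_{t_*}(z_i)\ge0$. Both cases contradict Lemma 2(2). ∎

### A.5 Proof of Theorem 4

Write $E(R)=H(p)+H(q)-\mathcal I(p,q,R)$ for the least value of $H(P)$ at rate at most $R$, and put $\eta=\delta\ln(1/\delta)$.

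Lemmas 3 and 4 show that a good seed exists. Lemmas 5–7 show that (5) accurately describes its completions. Lemma 8 removes the error in the rate.

#### Step 1: Confining the overlaps

**Lemma 3.** *There is a code with rate at most $R$ and at most $n^4$ symbols, divided into a head and a tail, such that:*

1. *head symbols have mass at least $\sigma^3$, and tail symbols have mass at most $\sigma$;*
2. *no cell lies in three head rectangles, and at most $\sigma^{-3}$ cells lie in two;*
3. *$H\big(\sum_{t\in\mathrm{head}}P_t\big)+\sum_{t\in\mathrm{tail}}H(P_t)\le E(R)+O(\sigma\ln(1/\sigma))$.*

*Proof.* Start from an extremal code, and consider the overlap graph induced on the symbols of mass at least $\sigma^3$. Let the head be the union of those components that contain a symbol of mass at least $\sigma^2$. There are at most $\sigma^{-2}$ such components and at most $\sigma^{-3}$ head symbols. Theorem 3 gives part 2. Every symbol outside the head has mass below $\sigma^2$.

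Let $Z_1$ be the set of symbols outside the head that have a neighbor in the head. Each has mass below $\sigma^3$. By Theorem 3, each is either a child of the root or the parent of the top vertex of a head component. Thus $|Z_1|\le\sigma^{-2}+10$.

Remove the head and $Z_1$, and root each tree of the remaining forest. Repeatedly take a lowest vertex whose subtree has mass above $\sigma$, put that vertex in a set $Z_2$, and detach its subtree. Then $|Z_2|\le1/\sigma$. The components left after deleting $Z_2$, which we call *groups*, have mass at most $\sigma$.

Let $Z=Z_1\cup Z_2$, and let $P_g=\sum_{t\in g}P_t$ for a set $g$ of symbols. The matrix $P_{\rm head}$ and the matrices $P_g$ of the groups have pairwise disjoint supports. Applying (6) once for each symbol of $Z$ gives

$$H(P_{\rm head})+\sum_gH(P_g)+\sum_{t\in Z}H(P_t)\le E(R)+|Z_1|\,h(\sigma^3)+|Z_2|\,h(\sigma^2).\tag{9}$$

The error term is $O(\sigma\ln(1/\sigma))$.

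A group $g$ of mass $m_g$, once normalized, is a code for some marginals $p_g,q_g$, with rate $\rho_g$ and information $v_g$. It contributes $m_g\rho_g+\phi(m_g)$ to the total rate, and

$$H(P_g)=m_g\big(H(p_g)+H(q_g)-v_g\big)+\phi(m_g).$$

Suppose that we replace the group by $m_g$ times another code for $(p_g,q_g)$. The sum of $H(P_t)$ over the new symbols is then given by the same formula, with the new code's value $V$ in place of $v_g$.

The Shapley–Folkman lemma [19] states that any point of a sum of convex hulls of planar sets has a representation in which all but at most two summands lie in the sets themselves. Together with Theorem 2, it shows that $\sum_gm_g(\rho_g,v_g)$ is dominated by some $\sum_gm_g(\rho'_g,v'_g)$. Here every $(\rho'_g,v'_g)$ lies in $\operatorname{conv}\mathcal K(p_g,q_g)$, and all but at most two lie in $\mathcal K(p_g,q_g)$.

If $(\rho'_g,v'_g)\in\mathcal K(p_g,q_g)$, use the corresponding disjoint code, which has $V=v'_g$. For an exceptional group we have $v'_g\le\min\{\rho'_g,\Lambda(p_g,q_g)\}$, because both linear inequalities hold on $\mathcal K(p_g,q_g)$. Theorem 1 then supplies a code with rate at most $\rho'_g$ and $V\ge v'_g-2\ln2$.

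Let the tail consist of $Z$ and the new symbols. The total rate has not increased. The left side of part 3 exceeds that of (9) by at most $4\sigma\ln2$. The original code had at most $n^2$ symbols and each group has been replaced by at most $n^2$, so there are at most $n^4$ in all. ∎

**Lemma 4.** *There are a seed and a completion such that:*

1. *$w$ has at most $n^4$ entries, and all entries of $w,\Gamma_X,\Gamma_Y$ are at most $\sigma$;*
2. *$H(r^\circ)+H(w)\le R+O(\eta)$;*
3. *the right side of (4) is at most $E(R)+O(\eta)$.*

*Proof.* Take the code $(A,B)$ of Lemma 3. The left side of part 3 of that lemma equals $H(A)+H(B)-H(r)-\Omega_{\rm head}$, where $\Omega_{\rm head}$ uses only the head columns.

For a head symbol $t$, let $r_t^\circ$ be $r_t$ rounded down to a multiple of $u$. Let $A^\circ(x,t)$ be $A(x,t)$ rounded down to a multiple of $u$ if $A(x,t)\ge u/\delta$, and zero otherwise. Define $B^\circ$ likewise. Each column sum is a multiple of $u$ that is at most $r_t$, and hence at most $r_t^\circ$. So this is a seed.

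The head entries of $A-A^\circ$ are below $u/\delta=\delta\sigma^3$. An entry that is split in two loses at most a fraction $\delta$ of its mass, so $H(A^\circ)+H(A-A^\circ)\le H(A)+h(\delta)$. The same holds for $B$.

From head column $t$ of each of $A-A^\circ$ and $B-B^\circ$, split off a proportional part of mass $r_t-r_t^\circ$ as a new column. This defines $\Gamma_X$, $\Gamma_Y$ and $w$, and part 1 holds. The mass split off is at most $\sigma^{-3}u=\delta^2$. So the rate and the two residual entropies each increase by an amount in $[0,h(\delta^2)]$. This gives part 2.

Finally, since $A(x,t),B(y,t)\le r_t$,

$$\frac{A^\circ(x,t)B^\circ(y,t)}{r_t^\circ}\ge P_t(x,y)-2\delta\sigma^3 .$$

By concavity, lowering one argument of $\omega(v_1,v_2)$ by $e$, where $v_1+v_2\le1$, lowers its value by at most $h(e)$. Part 2 of Lemma 3 and the monotonicity of $\omega$ now give

$$\Omega(A^\circ,B^\circ,r^\circ)\ge\Omega_{\rm head}-2\sigma^{-3}h(2\delta\sigma^3)=\Omega_{\rm head}-O(\eta).$$

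Adding these estimates proves part 3. ∎

#### Step 2: From a completion to the linear program

**Lemma 5.** *For a completion that satisfies part 1 of Lemma 4, the constraints (C1)–(C3) of both systems have a solution with*

$$|\rho-H(w)|=O(\delta),\qquad C_X\le H(\Gamma_X)+O(\eta),\qquad C_Y\le H(\Gamma_Y)+O(\eta).$$

*Proof.* Call a non-seed column *tiny* if $w_t<s_0$. We have $n^4\phi(s_0)\le n^4\sqrt{s_0}\le\sigma$, and the tiny columns have total mass at most $\sigma$.

A tiny column contributes $w_t/s_0$ to $N_{s_0}$. Any other non-seed column contributes $w_t/\langle w_t\rangle$ to $N_{\langle w_t\rangle}$. Then $\sum_ssN_s=|w|$ and $|\rho-H(w)|\le2\delta+\sigma$. These values serve both systems, so it suffices to treat $\Gamma=\Gamma_X$.

Let $c_v$ be the sum of a nonzero row or column $v$ of $\Gamma$. Consider an entry $g$ in position $(v,v')$. If $v'$ is not tiny and $g\ge\delta\max\{c_v,c_{v'}\}$, cut from $g$ a piece $\hat g=\langle(1-2\delta)g\rangle$. Otherwise put $\hat g=0$. Let $e=g-\hat g$. When a piece is cut we have $e\le3\delta g$, so

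$$\sum\phi(\hat g)+\sum\phi(e)\le H(\Gamma)+h(3\delta).\tag{10}$$

Outside the tiny columns, every entry satisfies $e\le3\delta\max\{c_v,c_{v'}\}$.

The pieces in $v$ lie in $[\delta c_v/2,\sigma]$ and sum to at most $(1-2\delta)c_v$. They therefore form a pattern for capacity $c_v$, and also for capacity $\langle c_v\rangle$. Assign weights as follows.

- A row or a seed column gives weight 1 to its pattern.
- A tiny column gives weight $w_t/s_0$ to the empty pattern at node $s_0$.
- Any other column uses node $\langle w_t\rangle$. It gives weight 1 to its pattern and weight $w_t/\langle w_t\rangle-1$ to the empty pattern.

Then (C1) and (C2) hold, and $\sum_sM_s\phi(s)=\sum\phi(\hat g)$.

The weighted remainders that come from $v$ have total mass $d_v$, the sum of the values $e$ in $v$. We have $d_v\ge2\delta c_v$. Their labels are all at least $d'_v=(1-\delta)(d_v-\delta c_v)$, and

$$0\le d_v\ln\frac{d_v}{d'_v}\le2\delta d_v+\frac{\delta c_vd_v}{d_v-\delta c_v}\le4\delta c_v .$$

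Define $\gamma$ by sending each mass $e$ from the remainder of its row to the remainders of its column, in proportion to their weighted masses. Then (C3) holds, and

$$\sum\gamma(s,s')\ln\Big(\frac1s+\frac1{s'}\Big)\le\sum e\ln\Big(\frac1{d_v}+\frac1{d_{v'}}\Big)+8\delta=\sum\phi(e)+\sum e\ln\Big(\frac e{d_v}+\frac e{d_{v'}}\Big)+8\delta .$$

Both ratios in the last logarithm are at most one, so that logarithm is at most the smaller ratio. Entries with $e\le3\delta c_v$ thus contribute at most $\sum3\delta c_v\,e/d_v\le3\delta$ to the last sum. The same holds for entries with $e\le3\delta c_{v'}$, and the tiny columns contribute at most $\sigma$. Combining this with (10) proves the lemma. ∎

#### Step 3: From the linear program to a completion

The *northwest corner rule* couples two ordered lists of masses with equal totals. It repeatedly matches as much as possible of the first unexhausted item in each list. The rule minimizes every transportation cost that satisfies $c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}$ for $i<i'$ and $j<j'$ [18].

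**Lemma 6.** *Take two lists of items with positive masses and equal totals. Give the items positive labels $s_i$ and $s'_j$, and sort each list by nonincreasing label. Call an item light if its mass is less than its label. Let $\gamma^*$ be the northwest corner coupling. For every coupling $\gamma$ of the lists,*

$$H(\gamma^*)\le\sum_{i,j}\gamma(i,j)\ln\Big(\frac1{s_i}+\frac1{s'_j}\Big)+\sum_{\text{light items}}\text{label}.$$

*Proof.* For $a\le a'$ and $b\le b'$ we have $(a+b)(a'+b')\le(a+b')(a'+b)$. So the displayed cost satisfies the condition above, and we may assume that $\gamma=\gamma^*$.

Let $m_1,m_2,\dots$ be the positive entries of $\gamma^*$ in order of creation. Put $\mu_k=(1/s+1/s')^{-1}$, where $s$ and $s'$ are the labels of entry $k$. The sequence $\mu_k$ is nonincreasing. Let $\nu_k$ be $m_k/\mu_k$ plus the number of light items first used by entry $k$.

The first $k$ entries exhaust at least $k$ items. Each exhausted item contributes at least one to $\nu_1+\dots+\nu_k$, either through its mass divided by its label or through being light. Hence $\sum_{l\le k}(\nu_l-1)\ge0$ for every $k$. Summation by parts gives

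$$\sum_k\mu_k\le\sum_k\mu_k\nu_k\le\sum_km_k+\sum_{\text{light items}}\text{label}.$$

Now sum the inequalities $\phi(m_k)\le m_k\ln(1/\mu_k)+\mu_k-m_k$. ∎

**Lemma 7.** *From a rational solution of (C1)–(C3) for both systems, one can compute a rational completion with*

$$|H(w)-\rho|=O(\delta),\qquad H(\Gamma_X)\le C_X+O(\delta),\qquad H(\Gamma_Y)\le C_Y+O(\delta).$$

*The time is polynomial in $n$, $1/\delta$, and the sizes of the program and the solution.*

*Proof.* For each $s\in\mathbb S$, create $\lfloor N_s\rfloor$ symbols of mass $s$. If the fractional part $\{N_s\}$ is positive, create one more symbol of mass $\{N_s\}s$. This defines $w$ for both systems, and

$$0\le H(w)-\rho=\sum_ss\,\phi(\{N_s\})\le\sigma/\delta .$$

We construct $\Gamma_X$; the construction of $\Gamma_Y$ is the same. Replace node $s$ by one node for each new symbol, with capacity $s$ and multiplicity 1 or $\{N_s\}$. Divide the pattern weights among these nodes proportionally.

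*Making most weights integral.* Divide the row nodes into classes according to $\langle c\rangle$, where $c$ is the capacity. Do the same for the column nodes. A class involves at most $J=O(\delta^{-1}\ln(1/\delta))$ piece sizes and at most $J$ labels.

Within each class, fix the multiplicities, the weighted number of pieces of each size, and the remainder mass at each label. Move the weights to a vertex of the resulting polytope. This preserves (C1)–(C3) and $C_X$.

At a vertex, the number of positive weights exceeds the number of nodes by at most $2J$. At most one node in the class has fractional multiplicity. So at most $4J+1$ weights in the class lie strictly between 0 and 1. A node of capacity above $2\sigma/\delta$ has only the empty pattern, and its weight is 1.

*Forming items.* A positive weight $z$ on a pattern $\pi$ creates a *piece item* of mass $zs$ and label $s$ for each piece $s$. It also creates a *remainder item* of mass $z(c-|\pi|)$, with the label of $\pi$. The items of a node have exactly the mass that the corresponding row or column of $\Gamma_X$ requires.

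Call an item *fractional* if $z<1$. A pattern has at most $2/\delta$ pieces, and all its items have label at most $\langle c\rangle$. Since $\sigma=\delta^6$,

$$\sum_{\text{fractional items}}\phi(\text{label})\le O(J/\delta)\sum_{s\in\mathbb G,\ s\le2\sigma/\delta}\phi(s)=O\big(\sigma\delta^{-4}\ln^2(1/\delta)\big)=O(\delta).\tag{11}$$

*Coupling the piece items.* The piece items with label $s$ have total mass $sM_s$ over the rows and also over the columns. Suppose that $D_s$ of them are fractional. Match whole items in pairs until one list has no whole item left. This creates at most $M_s$ entries of size $s$.

That list now has $k$ items, all fractional, with total mass at most $ks$. The other list therefore has at most $k$ whole items. So at most $2D_s$ items remain, and the northwest corner rule couples them using at most $2D_s$ entries, each at most $s$. The total entropy for label $s$ is at most $(M_s+2D_s)\phi(s)$.

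*Coupling the remainder items.* By (C3), dividing $\gamma$ proportionally among items with equal labels gives a coupling of the remainder items with the same cost. Only fractional items can be light, and their labels satisfy $s\le\phi(s)$. By Lemma 6 and (11), the sorted northwest corner coupling has entropy at most $\sum\gamma(s,s')\ln(1/s+1/s')+O(\delta)$.

Obtain $\Gamma_X$ by adding up the entries that belong to the same row and column. This does not increase entropy, so (11) gives $H(\Gamma_X)\le C_X+O(\delta)$. ∎

#### Step 4: Continuity in the rate

**Lemma 8.** *For all $\kappa>0$ below an absolute constant, all $p,q$, and all $R\ge\kappa^3$,*

$$\mathcal I(p,q,R-\kappa^3)\ge\mathcal I(p,q,R)-O(\kappa\ln(1/\kappa)).$$

*Proof.* Take an optimal code at $R$, with rate $H$ and information $I\le H$. We may assume that $H>\kappa$, since otherwise the claim is immediate. Let symbol 0 be a heaviest one, so that $\ln(1/r_0)\le H$.

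Put $\theta=\kappa/\max\{1,H\}$. Multiply every $a_t$ and $b_t$ by $1-\theta$. Then add $\theta p$ to $a_0$ and $\theta q$ to $b_0$. This gives a code with masses $r'$ and joint law $P'$.

*The rate drops by at least $\kappa^3$.* We have $H(r')\le(1-\theta)H+h(\theta)$. If $H\ge4\ln(1/\kappa)$, the drop is therefore at least $\kappa\,(1-H^{-1}\ln(eH/\kappa))\ge\kappa/2$.

Otherwise $\theta\ge\kappa/(4\ln(1/\kappa))$. Put $d=H-\ln(1/r_0)\ge0$. Pinsker's inequality gives

$$H-H(r')=D(r'\|r)+\theta d\ge2\theta^2(1-r_0)^2+\theta d .$$

If $r_0\le3/4$, this is at least $\theta^2/8\ge\kappa^3$. If $r_0>3/4$, then

$$d=\sum_tr_t\ln(r_0/r_t)\ge1-r_0\ge\tfrac34\ln(1/r_0).$$

Hence $d\ge3H/7$, and again $\theta d\ge\kappa^3$.

*The information drops little.* Put $m=(1-\theta)r_0$ and $\hat P=P_0/r_0$. Entrywise,

$$P'_0\ge\frac{m^2}{m+\theta}\hat P\ge(m-\theta)\hat P .$$

Therefore $P'+\theta\hat P=(1-\theta)P+W$ for some $W\ge0$ with $|W|=2\theta$.

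Let $\Psi(M)=\sum_{x,y}M(x,y)\ln\frac{M(x,y)}{p(x)q(y)}$, which is $-H(M)$ plus a linear function. By (6),

$$\Psi(P')+\Psi(\theta\hat P)+\omega(1,\theta)\ge\Psi((1-\theta)P)+\Psi(W).$$

Here $\Psi((1-\theta)P)=(1-\theta)I-\phi(1-\theta)$, and the log-sum inequality gives $\Psi(W)\ge-\phi(2\theta)$. Also $\Psi(\theta\hat P)\le2\theta H$, since $\hat P(x,y)\le p(x)q(y)/r_0^2$. As $\theta\le\kappa$ and $\theta I\le\theta H\le\kappa$, the new information $\Psi(P')$ is at least $I-O(\kappa\ln(1/\kappa))$. ∎

#### Step 5: Analysis of Algorithm 1

If $R\le\varepsilon$, the constant code suffices. Otherwise put $R_0=R-\kappa^3$. Since $\delta=\kappa^4$, each error of order $\eta$ below is less than $\kappa^3/2$ once $\kappa$ is small.

To make (5) rational, compute $c^\circ$, $H(r^\circ)$, and each logarithm $\ln(1/s)$ and $\ln(1/s+1/s')$ to within $\delta$. In each of $\rho$, $C_X$ and $C_Y$, these logarithms multiply masses that total at most one. The objective and the rate constraint therefore change by $O(\delta)$.

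**Guarantee.** Apply Lemmas 4 and 5 at rate $R_0$. For some seed they give a solution of (C1)–(C3) with rate at most $R_0+O(\eta)\le R'$ and objective at most $E(R_0)+O(\eta)$. So the algorithm finds a feasible solution with at most this value.

By Lemma 7 and (4), the returned code has exact marginals, rate at most $R'+O(\eta)\le R$, and $H(P)\le E(R_0)+O(\eta)$. Lemma 8 now gives

$$I(X;Y)\ge\mathcal I(p,q,R_0)-O(\eta)\ge\mathcal I(p,q,R)-O(\kappa\ln(1/\kappa))\ge\mathcal I(p,q,R)-\varepsilon .$$

**Running time.** A seed has at most $1/u$ columns and uses only letters of probability at least $u$. Each of its matrices is thus a multiset of at most $1/u$ units placed among at most $u^{-2}$ positions. Hence the seeds can be listed from $2^{O(u^{-1}\ln(1/u))}$ candidates, where $u=\delta^{20}=\kappa^{80}$.

A node has at most $(J+1)^{2/\delta}$ patterns. Every positive capacity is at least $2^{-O(L)}\delta^{O(1)}$. So only $\mathrm{poly}(L,1/\delta)$ grid points occur, each of polynomial bit length. Each program can therefore be built, solved and rounded in time $2^{\tilde O(1/\delta)}L^{O(1)}$. The total time is $2^{\tilde O(\varepsilon^{-80})}L^{O(1)}$. ∎

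### A.6 Proof of Theorem 5

Let $N$ be a large multiple of $k$. Let $g_j$ be the map on $\{1,\dots,N\}$ that merges the first $N-j$ letters and keeps the others distinct. Under the uniform law, its entropy is

$$H_j=\frac jN\ln N+\phi\Big(1-\frac jN\Big),\qquad0\le j\le N-1 .$$

This increases from 0 to $\ln N$ in steps of at most $h(1/N)$. Take the least $j$ with $H_j>\ln k$. Then $H_j\le\ln k+h(1/N)$.

The unmerged letters have probability $\theta=j/N\le(1+\ln k)/\ln N$. For $T=g_j(X)$ and any decoder with $k$ outputs, conditioning on whether $X$ is merged gives

$$I(X;Y)\le I(T;Y)\le h(\theta)+\theta\ln k.\tag{12}$$

Fix $N$ so large that $h(1/N)$ and the right side of (12) are both below $\varepsilon/2$.

We now perturb the source to make the optimal encoder unique. The entropy of a partition of the letters is an analytic function of $p$ on the open simplex. Distinct partitions give distinct functions. Indeed, some two letters are together in one partition and apart in the other, and the entropies differ when each of these letters has probability close to $1/2$. Hence all partitions have distinct entropies on an open dense set of laws.

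Choose $p$ in this set and close to uniform, and put $R=H(g_j(X))$. By continuity, $R\in(\ln k,\ln k+\varepsilon)$. Inequality (12) still holds with $\theta$ the new probability of the unmerged letters, and its right side is at most $\varepsilon$.

The EBIM optimum is $R$. An encoder attains it only if $H(T|X)=0$ and $H(T)=R$, as observed in [1, Theorem 1]. So $g_j$ is the only optimal encoder, up to relabeling. This proves parts 2 and 3.

For part 1, take a maximal coupling of $X$ with a uniform variable $X'$ on $\{1,\dots,N\}$, and put $T=Y=X'\bmod k$. Then $Y\sim q$ and $H(T)=\ln k<R$. As $p$ tends to the uniform law, $I(X;Y)$ tends to $\ln k$. Thus $I(X;Y)\ge\ln k-\varepsilon$ when $p$ is close enough to uniform. ∎
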